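# Counting the spurious local minima of the feasible KKT reformulation for sums of Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Xiao solve the KKT system of a variational inequality by minimizing its Fischer–Burmeister residual over the feasible set. Their experiments on sums of $m$ Euclidean norms led them to suggest that their stationarity conditions can be weakened. We show that on these problems the residual has at most $2^m$ stationary values, and that this order is typically attained by local minima which are not KKT points. For almost every Fermat–Weber problem, in any dimension, there are at least $(\frac12-o(1))2^m$ such local minimum values, and the constant $\frac12$ is best possible. For networks with a fixed number $N$ of unknown points and edge connectivity large compared with $\log^2m$, the best constant is $2^{-N}$. For general problems in $n$ variables with sufficiently small leverages, almost all data give at least $2^{m-22n}$ values. Every stationary point is nevertheless a $(\sqrt m+2)$-approximate minimizer, which is sharp up to an additive constant. For data of large scale, the local minima constructed here attract the projected algorithm when its subproblems are solved exactly or by unpreconditioned truncated conjugate gradients.

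*Key words:* Variational inequality problem, KKT system, merit function, spurious local minimum, sum of Euclidean norms.

## 1. Introduction

A variational inequality VIP(X,F) asks for a point $u^*\in X$ with $F(u^*)^T(u-u^*)\ge0$ for all $u\in X$. When $X=\{u\mid g(u)\le0\}$, the Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ turns its KKT system into the equations

$$L(u,z):=F(u)+\nabla g(u)z=0,\qquad \phi(-g_i(u),z_i)=0\quad(i=1,\dots,m). \tag{1.1}$$

Write these as $H=0$ and put $\Psi=\frac12\|H\|^2$. A descent method for $\Psi$ delivers stationary points, so one needs to know when these solve (1.1). Sufficient conditions were given in [5] for unconstrained minimization, in [6] under the constraint $z\ge0$, and by Tong and Xiao [13] under the constraints $u\in X$, $z\ge0$; see also [1]. Theorem 2.1 of [13] assumes that $\nabla_uL$ is (a) positive semidefinite and (b) positive definite on a certain cone.

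The largest test problem in [13], its Example 3, is

$$\min_{x\in R^n}f(x):=\sum_{i=1}^m\|r_i(x)\|,\qquad r_i(x):=A_i^Tx-b_i, \tag{1.2}$$

where $A_i\in R^{n\times d}$ and $b_i\in R^d$. After deleting superfluous variables we may assume that $A=[A_1,\dots,A_m]$ has rank $n$. The case $A_i=I$ is the *Fermat–Weber problem*.

Following [9], problem (1.2) is treated as a variational inequality in $u=(x,y)$ with $F(u)=(-Ay,\,A^Tx-b)$ and $g_i(u)=\|y_i\|^2-1$. (The first block of $F$ has the opposite sign in [13], which affects neither $\Psi$ nor the algorithm.) With $w=(x,y,z)$, the feasible reformulation is

$$\min_{w\in\Omega}\ \Psi(w)=\frac12\|Ay\|^2+\frac12\sum_{i=1}^m\|r_i(x)+2z_iy_i\|^2+\frac12\sum_{i=1}^m\phi(1-\|y_i\|^2,z_i)^2, \tag{1.3}$$

where $\Omega=\{w\mid \|y_i\|\le1,\ z_i\ge0\text{ for all }i\}$.

Here (a) holds throughout $\Omega$. Tong and Xiao could not verify their assumptions for (1.3), but their algorithm solved all the reported instances, and they suggested that the assumptions might be reduced. This leads to two questions:

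(1) What remains true of a stationary point of (1.3) without condition (b)?

(2) Are stationary points which fail to solve (1.1) exceptional?

Call a local minimizer of (1.3) *spurious* if $\Psi>0$ there. Let $\mathcal N(A,b)$ be the number of distinct values of $\Psi$ at spurious local minimizers.

Section 2 answers the first question. Every stationary point is a least-squares fit to a subset of the terms, so $\mathcal N\le2^m$. It minimizes $f$ within a factor $\sqrt m+2$, and within a factor $3$ in the Fermat–Weber case.

Section 3 contains the main results, which answer the second question in the negative. For highly connected networks, and for matrices with small leverages, $\mathcal N$ is a positive fraction of $2^m$ for *almost every* $b$. We find the sharp asymptotic fraction for networks, and its sharp exponential order in $n$ for small leverages. Thus no condition that excludes spurious stationary points can cover these problems. Section 4 treats the algorithm of [13], Section 5 its test data, and Section 6 concludes.

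We know of no earlier count of the spurious local minima of a KKT residual for a convex problem. Many or unavoidable local minima are known for objectives of other kinds, in neural networks [2, 4] and in least median of squares regression [7]. Our proofs borrow three ideas: the perceptron covering argument of [15], the switching of signed graphs (see [14]), and the separate convexity of volume used by Reis and Rothvoss [10].

The notation is as follows. We write $\mathcal I=\{1,\dots,m\}$ with $m\ge2$, and $c^-=\max\{0,-c\}$. The norm $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The letter $C$ denotes absolute constants which may change from line to line. For $T\subseteq\mathcal I$, the letter $S$ always denotes $\mathcal I\setminus T$, and

$$G_T:=\sum_{i\in T}A_iA_i^T,\qquad q(T):=\min_x\frac12\sum_{i\in T}\|r_i(x)\|^2 .$$

If $G_T$ is nonsingular, $x_T$ denotes the minimizer. In the Fermat–Weber case it is the mean of the points $b_i$, $i\in T$.

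## 2. Stationarity Conditions

We first describe all stationary points.

**Theorem 2.1** *Let $w\in\Omega$, $T=\{i\mid z_i=0\}$ and $r_i=r_i(x)$. Then $w$ is a stationary point of (1.3) if and only if*

$$\begin{gathered}Ay=0,\qquad \sum_{i\in T}A_ir_i=0,\qquad y_i^Tr_i\ge0\quad(i\in T),\\ \|y_i\|=1,\quad r_i=-2z_iy_i\quad(i\in S).\end{gathered} \tag{2.1}$$

*In this case $\Psi(w)=q(T)$. In particular $\mathcal N(A,b)\le2^m$.*

*Proof.* Put $L_i=r_i+2z_iy_i$. Let $\alpha_i,\beta_i$ be the two partial derivatives of $\frac12\phi^2$ at $(1-\|y_i\|^2,z_i)$. Both are positive if $\|y_i\|<1$ and $z_i>0$, and both vanish otherwise.

Stationarity means that there are $\mu_i,\nu_i\ge0$ with $\mu_i(1-\|y_i\|^2)=\nu_iz_i=0$ and

$$\sum_iA_iL_i=0,\qquad A_i^TAy+2z_iL_i+2(\mu_i-\alpha_i)y_i=0,\qquad 2y_i^TL_i=\nu_i-\beta_i. \tag{2.2}$$

Multiply the middle equation by $L_i^T$ and sum over $i$. Since $\mu_i\beta_i=\nu_i\alpha_i=0$, this gives

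$$\sum_i\big(2z_i\|L_i\|^2+\mu_i\nu_i+\alpha_i\beta_i\big)=0 .$$

Hence $z_iL_i=0$ and $\alpha_i=\beta_i=0$. Multiplying the middle equation by $y_i^T$ and summing now gives $\|Ay\|^2+2\sum_i\mu_i=0$. So (2.1) holds.

Conversely, (2.1) implies (2.2) with $\mu_i=0$ and $\nu_i=2y_i^TL_i$. Under (2.1) we have $\Psi(w)=\frac12\sum_T\|r_i\|^2$, and $x$ satisfies the normal equations for $q(T)$. □

Call $T$ *balanced* if $G_T$ is nonsingular, all $r_i(x_T)$ are nonzero, and, with $u_i:=r_i(x_T)/\|r_i(x_T)\|$, there are vectors $y_i$ $(i\in T)$ such that

$$\|y_i\|<1,\qquad y_i^Tu_i>0,\qquad \sum_{i\in T}A_iy_i=\sum_{i\in S}A_iu_i. \tag{2.3}$$

Complete these vectors to a point $w_T\in\Omega$ by setting $x=x_T$, $z_i=0$ on $T$, and $y_i=-u_i$, $z_i=\frac12\|r_i(x_T)\|$ on $S$.

**Lemma 2.1** (i) *If $T$ is balanced, then $w_T$ is a local minimizer of (1.3) with value $q(T)>0$.*

(ii) *Let $G_T$ be nonsingular and all $r_i(x_T)$ be nonzero. For $p\in R^n$ put $a_i=\|A_i^Tp\|$, and choose $c_i\in[-1,1]$ with $a_ic_i=u_i^TA_i^Tp$. Then $T$ is balanced provided that, for every unit vector $p$,*

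$$\sum_{i\in T}a_i-\sum_{i\in S}a_i\;>\;\sum_{i\in T}a_ic_i^--\sum_{i\in S}a_i(1-c_i). \tag{2.4}$$

*Proof.* (i) The point $w_T$ satisfies (2.1), so $\Psi(w_T)=q(T)>0$. Near $w_T$ we have $y_i^Tr_i(x)>0$ for $i\in T$. As $z\ge0$, it follows that

$$\Psi(w)\ge\frac12\sum_{i\in T}\|r_i(x)+2z_iy_i\|^2\ge\frac12\sum_{i\in T}\|r_i(x)\|^2\ge q(T). \tag{2.5}$$

(ii) Let the $y_i$ range over the open half-balls in (2.3). Since $G_T$ is nonsingular, the vectors $\sum_TA_iy_i$ form an open convex set. The supremum of $y_i^TA_i^Tp$ is $a_i\sqrt{1-(c_i^-)^2}\ge a_i(1-c_i^-)$. If $\sum_SA_iu_i$ were outside this set, separation would give a unit vector $p$ with $\sum_Sa_ic_i\ge\sum_Ta_i(1-c_i^-)$. This contradicts (2.4). □

**Remark 2.1** The argument (2.5) uses neither the constraints $\|y_i\|\le1$ nor the form of $\phi$. All our lower bounds on $\mathcal N$ therefore hold also for the reformulation of [6], and with any NCP function in place of $\phi$.

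Call $T$ *overdetermined* if $G_{T\setminus\{i\}}$ is nonsingular for every $i\in\mathcal I$. Call $b$ *generic* if, as $T$ ranges over the overdetermined sets, all $r_i(x_T)$ are nonzero and the numbers $q(T)$ are distinct.

**Lemma 2.2** *For every $A$, almost every $b$ is generic. For generic $b$, $\mathcal N(A,b)$ is at least the number of overdetermined balanced sets.*

*Proof.* Let $T$ be overdetermined. The vector $r_i(x_T)$ is linear in $b$. The coefficient of $b_i$ is $-I$ for $i\in S$, and $A_i^TG_T^{-1}A_i-I$ for $i\in T$. The latter matrix has determinant $\pm\det G_{T\setminus\{i\}}/\det G_T\ne0$. So $r_i(x_T)$ is not identically zero.

The quadratic form $q(T)$ has gradient $-r_i(x_T)$ with respect to $b_i$ for $i\in T$, and does not involve $b_i$ for $i\in S$. Hence different sets give different forms. The nongeneric $b$ thus lie in finitely many proper algebraic sets. The second assertion follows from Lemma 2.1(i). □

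The next theorem shows how much of the conclusion of [13, Theorem 2.1] survives without (b).

**Theorem 2.2** *Let $w$ be a stationary point of (1.3) and let $f^*=\min f$.*

(i) *We have $f(x)\le(\sqrt m+2)f^*$. For $m\ge3$ no factor below $\sqrt{m-2}+\frac12$ is valid, even for local minimizers.*

(ii) *For Fermat–Weber problems $f(x)\le3f^*$. No smaller constant is valid for all $m$, even for local minimizers.*

*Proof.* Let $x^*$ minimize $f$, and use the notation of Theorem 2.1.

(i) Put $R=\sum_T\|r_i\|$. By (2.1),

$$f^*\ge-\sum_iy_i^Tr_i(x^*)=-\sum_iy_i^Tr_i\ge f(x)-2R .$$

We may assume $R>0$. Put $\rho=\max_T\|r_i\|$ and $\theta=1+\sqrt m$. Apply $2\rho\|r_i\|\le\rho^2/\theta+\theta\|r_i\|^2$ to every $i\in T$ except one index attaining $\rho$. Since $2+(m-1)/\theta=\theta$, we obtain

$$2\rho R\le\theta\sum_{i\in T}\|r_i\|^2=\theta\sum_{i\in T}r_i^Tr_i(x^*)\le\theta\rho f^* .$$

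This proves the upper bound.

For the example let $n=d=1$, $k=m-2$ and $0<t<1$. Take $k$ terms with $(A_i,b_i)=(1,0)$, one term $(\sqrt k,2\sqrt k)$, and a last term $(tk,0)$. The set $T$ of all terms but the last has $x_T=1$. It is balanced because $tk\in(-\sqrt k,k)$. As $t\to1$, the ratio $f(1)/f(0)$ tends to $\sqrt k+\frac12$.

(ii) Choose subgradients $e_i$ of the norm at $r_i$. Then $e_i=-y_i$ on $S$, so the subgradient $\sum_ie_i=\sum_T(e_i+y_i)$ of $f$ at $x$ has norm at most $2|T|$. Hence

$$f(x)-f^*\le2|T|\,\|x-x^*\|=2\Big\|\sum_{i\in T}(b_i-x^*)\Big\|\le2f^* .$$

For the example place $2k-1$ points at $0\in R$ and one at $k+1$. Let $T$ consist of the last point and $k$ others. Then $x_T=1$, and $T$ is balanced because $k-1\in(-1,k)$. Finally $f(1)/f(0)=(3k-1)/(k+1)\to3$. □

## 3. Number of Local Minima

In this section $\xi_1,\dots,\xi_m$ are independent uniform signs and $T=\{i\mid\xi_i=1\}$. We estimate the probability of (2.4). Its left side does not involve $b$. Its right side depends on $T$ also through $x_T$, and we handle this by bounding it for all $x$ at once.

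**Lemma 3.1** *Let $\mathcal W\subset[0,1]^m$ be a finite nonempty set and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$,*

$$\sum_{i\in T}\omega_i-1.05\sum_{i\in S}\omega_i\le50\log(|\mathcal W|/\varepsilon)\qquad\text{for all }\omega\in\mathcal W .$$

*Proof.* The convex function $\frac12(e^s+e^{-1.05s})$ is at most $1$ at $s=0$ and at $s=1/50$, hence also in between. So the left side $Y$ satisfies $E\,e^{Y/50}\le1$ for each $\omega$. Apply Markov's inequality and a union bound. □

The next lemma makes our estimates independent of $d$.

**Lemma 3.2** *Let $b_1,\dots,b_k\in R^d$ with $k\le m$. There is a set $\mathcal W\subset[0,1]^k$ with $|\mathcal W|\le m^C$ and the following property. For every $x\notin\{b_1,\dots,b_k\}$ and every unit vector $p$, some $\omega\in\mathcal W$ satisfies*

$$c_i^-\le\omega_i,\qquad 1.05\,\omega_i\le1-c_i\qquad(i=1,\dots,k),$$

*where $c_i=(x-b_i)^Tp/\|x-b_i\|$.*

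*Proof.* Let $b_j$ be a point nearest to $x$. Put $\rho=\|x-b_j\|$, $D_i=\rho+\|b_j-b_i\|$ and $\theta_i=\rho/D_i$. Let $e_i$ be the unit vector along $b_j-b_i$, or $0$ if $b_i=b_j$. Define

$$\gamma_i:=(x-b_i)^Tp/D_i=\theta_ic_j+(1-\theta_i)e_i^Tp .$$

Since $\|x-b_i\|\le D_i\le3\|x-b_i\|$, the number $c_i$ lies between $\gamma_i$ and $3\gamma_i$.

Let $\epsilon=1/60$. Start from $\tilde p=0$. As long as $|e_i^T(p-\tilde p)|>\epsilon$ for some $i$, add $\pm\epsilon e_i$ to $\tilde p$, with the sign of this inner product. Each step lowers $\|p-\tilde p\|^2$ by more than $\epsilon^2$, so there are at most $3600$ steps.

Round $c_j$ and the $\theta_i$ down to multiples $\tilde c$ and $\tilde\theta_i$ of $\epsilon$, and put $\tilde\gamma_i=\tilde\theta_i\tilde c+(1-\tilde\theta_i)e_i^T\tilde p$. Then $|\tilde\gamma_i-\gamma_i|\le3\epsilon=0.05$. Define $\omega$ as follows.

- If $\tilde\gamma_i\le-0.1$, set $\omega_i=1$. Here $c_i\le-0.05$.
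- If $-0.1<\tilde\gamma_i<0.05$, set $\omega_i=\frac12$. Here $-0.45<c_i<0.3$.
- If $\tilde\gamma_i\ge0.05$, set $\omega_i=0$. Here $c_i\ge0$.

The required inequalities hold in each case.

It remains to count. For fixed $j$ there are at most $121$ values of $\tilde c$ and $(2m+1)^{3600}$ values of $\tilde p$. There are at most $60m+1$ vectors $\tilde\theta$, because each $\theta_i$ is nondecreasing in $\rho$. These data determine $\omega$. □

A *network problem* is given by a connected loopless multigraph with vertices $0,1,\dots,N$ and $m$ edges. The unknowns are $x_1,\dots,x_N\in R^d$, we put $x_0=0$, and an edge $i$ from $j$ to $k$ has $A_i^Tx=x_j-x_k$. The *edge connectivity* $\lambda$ is the least number of edges in a cut. The Fermat–Weber problem is the case $N=1$, $\lambda=m$.

**Theorem 3.1** (i) *For every network problem, every $d$ and every generic $b$,*

$$\mathcal N(A,b)\ge\Big(2^{-N}-C_N\frac{\log m}{\sqrt\lambda}\Big)2^m,$$

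*where $C_N$ depends only on $N$.*

(ii) *For all $N,d\ge1$ and $\lambda\ge2$ there is a network with edge connectivity $\lambda$ and $m=N\lambda$ edges such that, for all $b$ in a nonempty open set,*

$$\mathcal N(A,b)\le\Big(\frac12+C\frac{\log\lambda}{\sqrt\lambda}\Big)^N2^m .$$

*Proof.* (i) For a pair $e=\{j,k\}$ of vertices, let $I_e$ be the set of edges joining them and put $\sigma_e=\sum_{I_e}\xi_i$. There are at most $N^2$ pairs. Replacing $(A_i,b_i)$ by $(-A_i,-b_i)$ where necessary, we may assume that parallel edges have the same direction.

Apply Lemma 3.2 to the points $b_i$, $i\in I_e$, and then Lemma 3.1 with $\varepsilon=1/m$. We obtain a number $\tau=C\log m\ge1$ and an event $\mathcal E_1$ of probability at least $1-N^2/m$ with the following property. On $\mathcal E_1$, if $T$ is overdetermined, then for every $p$ the edges in $I_e$ contribute at most $\tau\|p_j-p_k\|$ to the right side of (2.4). Here $p_0=0$. Thus (2.4) follows from

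$$\sum_{e=\{j,k\}}(\sigma_e-\tau)\|p_j-p_k\|>0\qquad\text{for all }p\ne0. \tag{3.1}$$

For a nonempty set $U\subseteq\{1,\dots,N\}$, let $\sigma(U)$ be the sum of the $\xi_i$ over the edges with exactly one end in $U$. Let $\mathcal E_2$ be the event that $\sigma(U)>N^2\tau$ for all such $U$. On $\mathcal E_2$ every cut contains at least two edges of $T$, so $T$ is overdetermined.

On $\mathcal E_2$ every cut also has positive total weight for the weights $\sigma_e-\tau$. For $d=1$, the left side of (3.1) is the integral over $t$ of the weight of the cut defined by $\{j\mid p_j>t\}$, so it is positive. The general case follows by projecting onto a uniformly random direction and averaging. Hence $T$ is overdetermined and balanced on $\mathcal E_1\cap\mathcal E_2$.

To estimate $P(\mathcal E_2)$, call two sign vectors equivalent if one arises from the other by reversing all signs on a cut, possibly the empty one. Each class has $2^N$ elements. An element which maximizes $\sum_i\xi_i$ in its class has $\sigma(U)\ge0$ for all $U$. Therefore

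$$P\big(\sigma(U)\ge0\text{ for all }U\big)\ge2^{-N}.$$

Each $\sigma(U)$ is a sum of at least $\lambda$ independent signs, so it takes any given value with probability at most $\lambda^{-1/2}$. It follows that

$$P(\mathcal E_1\cap\mathcal E_2)\ge2^{-N}-2^N(N^2\tau+1)\lambda^{-1/2}-N^2/m .$$

Lemma 2.2 completes the proof of (i).

(ii) First let $N=1$, so that $m=\lambda$. Fix a unit vector $e$ and take $b_i=(2m)^ie$. If $T\neq\emptyset$ and $k=\max T$, then $e^Tx_T\ge2(2m)^{k-1}$, so $u_i=e$ for all $i<k$. For all $b$ in a neighborhood of these data we still have $e^Tu_i>1-1/m$ for all such $T$ and $i$.

Suppose $T$ belongs to a stationary point. Then $\sum_iy_i=0$ and $y_i=-u_i$ on $S$. The set $S$ has $|S|-(m-k)$ elements below $k$, so

$$|S|-(m-k)-1\le|T|+(m-k).$$

Let $l=\lceil\log_2m\rceil$. Either $T$ contains none of the last $l$ indices, which covers $T=\emptyset$, or $|T|-|S|\ge-2l$. These two events have total probability at most $1/m+\frac12+(2l+1)/\sqrt m$. By Theorem 2.1 this bounds $2^{-m}\mathcal N$.

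For general $N$, join each of the vertices $1,\dots,N$ to $0$ by $\lambda$ edges carrying the data above. Then (2.1) splits into $N$ independent systems, and the bounds multiply. □

**Corollary 3.1** *In every dimension, the minimum of $\mathcal N$ over generic Fermat–Weber problems with $m$ points is*

$$\Big(\frac12+O\Big(\frac{\log m}{\sqrt m}\Big)\Big)2^m,$$

*with an absolute implied constant.*

For a general matrix there are no cuts to switch. We use instead the volume method of Reis and Rothvoss [10, Sections 3 and 4]. For $d=1$ their results give the next lemma with $0$ in place of the margin $1$, and with the better bound $e^{-2n}$. We need both the margin and general $d$, so we give a proof.

**Lemma 3.3** *Suppose that $AA^T=I$ and that the Frobenius norms $\alpha_i=\|A_i\|_F$ are less than $1$. With probability at least $e^{-14n}$,*

$$\sum_i\xi_i\|A_i^Tp\|\ge1\qquad\text{for all unit vectors }p. \tag{3.2}$$

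*Proof.* For $t\in R^m$ put

$$h_t(p)=\sum_it_i\|A_i^Tp\|,\qquad K(t)=\{x\mid x^Tp\le h_t(p)\text{ for all }p\},\qquad v(t)=\operatorname{vol}K(t).$$

Since $h_t$ is even, $v(t)>0$ exactly on the open convex cone where $h_t$ is positive on the unit sphere. The function $v$ is nondecreasing in each variable and positively homogeneous of degree $n$. We have $K(t)+K(t')\subseteq K(t+t')$, so $\log v$ is concave on the cone by the Brunn–Minkowski inequality. Near a boundary point of the cone, $K(t)$ is bounded and lies in a thin slab. Hence $v$ is continuous on $R^m$.

We use Aleksandrov's variational lemma [11, Section 7.5]. It says that if $h>0$ and $k$ are continuous on the sphere, then the volume of $\{x\mid x^Tp\le h(p)+sk(p)\text{ for all unit }p\}$ is differentiable at $s=0$. The derivative is the integral of $k$ against the surface area measure of the body at $s=0$. On the cone this gives

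$$\partial v/\partial t_i=n\,V(A_iB,K(t),\dots,K(t)),$$

where $B$ is the unit ball of $R^d$ and $V$ is the mixed volume. Mixed volumes are monotone under inclusion, so this derivative is nonnegative and nondecreasing in $t_i$. Together with continuity, this shows that $v$ is convex in each variable on all of $R^m$.

Let $\delta$ maximize $v(t)e^{-\|t\|^2/2}$ over $Q=\{t\mid t_i\le1-\alpha_i\text{ for all }i\}$. The maximum exists and is positive. Monotonicity gives $\delta\ge0$. Comparison with $s\delta$ as $s\uparrow1$ gives $\|\delta\|^2\le n$. Optimality along segments and concavity of $\log v$ give

$$v(t)\le v(\delta)\,e^{\delta^T(t-\delta)}\qquad(t\in Q). \tag{3.3}$$

Put $\mu=\delta+\alpha\in[0,1]^m$, and let $\mathcal D$ be the event $v(\xi-\alpha)>0$. Under the density $\prod_i(1+\mu_i\xi_i)\le e^{\mu^T\xi}$, the signs are independent with mean $\mu$. Apply Jensen's inequality one variable at a time, and then (3.3) at $\xi-\alpha\in Q$:

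$$v(\delta)\le E\Big[v(\xi-\alpha)\prod_i(1+\mu_i\xi_i)\Big]\le v(\delta)\,e^{-\delta^T\mu}\,E\big[1_{\mathcal D}\,e^{(\mu+\delta)^T\xi}\big].$$

Now use the Cauchy–Schwarz inequality, the bound $\cosh s\le e^{s^2/2}$, and $\|\alpha\|^2=n$:

$$1\le P(\mathcal D)^{1/2}\exp\big(3\|\delta\|^2+3\delta^T\alpha+\|\alpha\|^2\big)\le P(\mathcal D)^{1/2}e^{7n}.$$

On $\mathcal D$, every unit vector $p$ satisfies $h_\xi(p)>h_\alpha(p)\ge\sum_i\|A_i^Tp\|^2=1$. □

Let $\eta=\max_i\operatorname{tr}\big(A_i^T(AA^T)^{-1}A_i\big)$ be the largest *leverage* of a term. The average leverage is $n/m$.

**Theorem 3.2** *There is an absolute constant $c_0>0$ such that, if $\eta\le c_0/(n\log m)^2$, then*

$$\mathcal N(A,b)\ge2^{m-22n}\qquad\text{for every generic }b .$$

*The number $22$ cannot be replaced by any number below $1$.*

*Proof.* Replacing $A$ by $(AA^T)^{-1/2}A$ changes neither $\eta$, nor the residuals $r_i(x_T)$, nor the overdetermined or balanced sets. So assume $AA^T=I$. Then $\|A_i\|_F\le\sqrt\eta<1$ if $c_0$ is small.

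For $(x,p,t)\in R^{2n+1}$ let

$$J(x,p,t)=\big\{i\ \big|\ \|r_i(x)\|\,(\|A_i^Tp\|-t)>r_i(x)^TA_i^Tp\big\}.$$

Membership of $i$ is a fixed semialgebraic condition on the four polynomials $\|r_i(x)\|^2$, $\|A_i^Tp\|^2$, $r_i(x)^TA_i^Tp$ and $t$. It is therefore decided by the signs of at most $C$ polynomials of degree at most $C$ in $(x,p,t)$. Any $s$ polynomials of degree at most $D$ in $k\ge2$ variables have at most $(50Ds)^k$ sign patterns [8, Section 6.2]. Hence there are at most $m^{Cn}$ different sets $J$.

Apply Lemma 3.1 to their indicator vectors with $\varepsilon=\frac12e^{-14n}$, and combine it with Lemma 3.3. With probability at least $\frac12e^{-14n}\ge2^{-22n}$, both (3.2) and

$$|T\cap J|-2|S\cap J|\le Cn\log m\qquad\text{for all }J=J(x,p,t) \tag{3.4}$$

hold. Fix such a $T$. By (3.2), $\sum_{j\in T\setminus\{i\}}\|A_j^Tp\|\ge1-\sqrt\eta>0$ for all $i$ and all unit $p$. So $T$ is overdetermined.

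For a unit vector $p$, the numbers $a_i(1-c_i)$ lie in $[0,2\sqrt\eta]$. Those exceeding $t$ are indexed by $J_t:=J(x_T,p,t)$. Since $c_i^-\le\frac12(1-c_i)$, the right side of (2.4) is at most

$$\frac12\int_0^{2\sqrt\eta}\big(|T\cap J_t|-2|S\cap J_t|\big)\,dt\le C\sqrt\eta\,n\log m .$$

This is less than $1$ if $c_0$ is small, while the left side of (2.4) is at least $1$ by (3.2). So $T$ is balanced, and Lemma 2.2 gives the bound.

For the last assertion take the networks of Theorem 3.1(ii) with $d=1$. They have $n=N$ and $\eta=1/\lambda$. Let $\lambda\to\infty$. □

Some hypothesis on $A$ is needed. If $A$ is square, then (2.1) forces $y=0$ and $r_i=0$ for all $i$, so $\mathcal N=0$.

## 4. Projected Algorithm

The points $w_T$ are in general not isolated local minimizers, so the usual capture theorem [3] does not apply directly. We show that they can nevertheless capture Algorithm 3.1 of [13].

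That algorithm moves from $w\in\Omega$ to

$$w^+=t\,P_\Omega(w+s_1)+(1-t)\,P_\Omega(w+s_2),\qquad t\in[0,1], \tag{4.1}$$

where $P_\Omega$ is the projection onto $\Omega$. For some $\Delta\le\Delta_{\max}$, the step $s_1$ is a negative multiple of $\nabla\Psi(w)$ of norm at most $\Delta$. The step $s_2$ minimizes $\|H(w)+Vs\|$ over $\|s\|\le\Delta$, where $V\in\partial H(w)$. The acceptance test ensures that

$$\|H(w)+V(w^+-w)\|\le\|H(w)\|,\qquad\Psi(w^+)\le\Psi(w). \tag{4.2}$$

By [13, Theorem 3.1], every accumulation point of the iterates is stationary. We regard a run which stops as constant from then on.

**Theorem 4.1** *Let $T$ be balanced, let $w^*=w_T$, and put*

$$\kappa=2\min_{i\in T}(y_i^*)^Tr_i(x_T)-(2\|A\|+5)\Delta_{\max}.$$

*Assume that*

$$\kappa\,(1-\|y_i^*\|)>\|A\|^2\Delta_{\max}^2\qquad(i\in T). \tag{4.3}$$

*Let $s_2$ be computed exactly, or by the truncated conjugate gradient method [12] without preconditioning. Then there is a neighborhood $U$ of $w^*$ in $\Omega$ such that every run started in $U$ stays in $U$, with $x^k\to x_T$ and $\Psi(w^k)\to q(T)>0$.*

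*Proof.* Near $w^*$ the map $H$ is smooth, so $V=H'(w)$. Let $\mathcal L$ be the space of directions $s$ which change only the $y_i$ with $i\in T$ and satisfy $As_y=0$. Let $\Pi$ be the orthogonal projector onto $\mathcal L$, and put $\zeta(w)=\sum_Tz_i$.

*Step 1: form of the trial steps.* Consider $h=V^T(H(w)+Vs')$ with $\|s'\|\le\Delta_{\max}$. At $w=w^*$, for $i\in T$,

$$h_{z_i}=2(y_i^*)^T\big(r_i(x_T)+A_i^Ts'_x\big)+(4\|y_i^*\|^2+1)s'_{z_i}\ge\kappa,\qquad h_{y_i}=A_i^TAs'_y .$$

Moreover $\|Vs\|=O(\zeta(w))\|s\|$ for $s\in\mathcal L$ and $w\in\Omega$ near $w^*$. By (4.3) and continuity, there are $\kappa',M>0$ such that, with $\tau_0=\Delta_{\max}/\kappa'$,

$$h_{z_i}\ge\kappa',\quad \tau_0\|h_{y_i}\|<1-\|y_i\|,\quad z_i\le\Delta_{\max}\quad(i\in T),\qquad\|\Pi h\|\le M\zeta(w) \tag{4.4}$$

for all $w\in\Omega$ near $w^*$ and all such $s'$.

Both trial steps have the form $-\tau h$ with $\tau>0$. For $s_1$, take $s'=0$. An exact $s_2$ satisfies $h+\nu s_2=0$ with $s'=s_2$ and $\nu\ge0$, and $\nu>0$ because $h\ne0$.

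For conjugate gradients, note that $\gamma=\nabla\Psi(w^*)$ is supported on the $z_i$ with $i\in T$. It satisfies $\|\gamma\|>5\Delta_{\max}$ and $\|H'(w^*)\gamma\|^2\le5\|\gamma\|^2$. So near $w^*$ the first conjugate gradient step, of length $\|\nabla\Psi\|^3/\|V\nabla\Psi\|^2$, leaves the trust region. The method then returns a negative multiple of $\nabla\Psi(w)$.

In all cases $\tau\le\tau_0$, since $\|\tau h\|\le\Delta_{\max}$.

*Step 2: drift along $\mathcal L$.* Let $\tilde w=P_\Omega(w-\tau h)$. By (4.4), the projection does not alter the blocks $y_i$ with $i\in T$. Also, for these $i$,

$$\tilde z_i\le\max\{0,z_i-\tau\kappa'\}\le(1-\tau/\tau_0)z_i .$$

Hence $\|\Pi(\tilde w-w)\|\le M\tau\zeta(w)\le M\tau_0\big(\zeta(w)-\zeta(\tilde w)\big)$. So the convex function

$$D(w)=\|\Pi(w-w^*)\|+M\tau_0\zeta(w)$$

satisfies $D(\tilde w)\le D(w)$. By (4.1), $D(w^+)\le D(w)$.

*Step 3: $w^+\to w^*$ as $w\to w^*$.* The steps $w^+-w$ are bounded. Let $s$ be any limit of them as $w\to w^*$. Step 2 gives $\Pi s=0$ and $s_{z_i}=0$ on $T$. Thus $\gamma^Ts=0$, and (4.2) gives $H'(w^*)s=0$.

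The rows belonging to $T$ yield $A_i^Ts_x=0$ on $T$, so $s_x=0$. For $i\in S$ the rows yield $z_i^*s_{y_i}+s_{z_i}y_i^*=0$ and $(y_i^*)^Ts_{y_i}=0$, so $s_{z_i}=0$ and $s_{y_i}=0$. The first block yields $As_y=0$. Hence $s\in\mathcal L$, and $s=\Pi s=0$.

*Step 4: capture.* The function $\Lambda=D+\Psi-q(T)$ is continuous and vanishes at $w^*$. Near $w^*$ it is nonnegative by (2.5), and $\Lambda(w^+)\le\Lambda(w)$.

Suppose $\Lambda(w)=0$ with $w$ near $w^*$. Then $D(w)=0$ and equality holds in (2.5). This forces $x=x_T$ and $Ay=0$, as well as $\|y_i\|=1$ and $r_i(x_T)=-2z_iy_i$ on $S$. So $w-w^*\in\mathcal L$, and hence $w=w^*$.

Choose $\epsilon>0$ so that all these local statements, and $z_i>0$ on $S$, hold for $\|w-w^*\|\le\epsilon$. By Step 3 there is $\epsilon'\in(0,\epsilon)$ such that $\|w-w^*\|<\epsilon'$ implies $\|w^+-w^*\|\le\epsilon$. Let $\Lambda_0>0$ be the minimum of $\Lambda$ over $\{w\in\Omega\mid\epsilon'\le\|w-w^*\|\le\epsilon\}$. Then

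$$U=\{w\in\Omega\mid\|w-w^*\|<\epsilon',\ \Lambda(w)<\Lambda_0\}$$

is invariant under the algorithm.

On the closure of $U$ we have $\partial\Psi/\partial z_i>0$ for $i\in T$ and $z_i>0$ for $i\in S$. So every stationary point there has $\{i\mid z_i=0\}=T$. By Theorem 2.1, every accumulation point of the bounded sequence of iterates has $x=x_T$ and $\Psi=q(T)$. □

**Corollary 4.1** *Fix $A$, $b$ and the parameters of the algorithm. For the data $Rb$ with $R$ sufficiently large, (4.3) holds for every balanced set, with a suitable choice of $w_T$.*

*Proof.* The solutions of (2.3) do not change with $R$, while $r_i(x_T)$ is multiplied by $R$. □

## 5. Test Examples

Eleven of the twelve instances in [13, Table 4.2] have $n\ge d$. They are Fermat–Weber problems once the unused coordinates of $x$ are deleted. There $m\in\{5,10,20\}$, and the entries of the $b_i$ are drawn uniformly from $(-5,5)$. With independent entries and large $d$, the count can be made exactly.

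**Proposition 5.1** *Let $m\in\{5,10,20\}$ and fix $\Delta_{\max}$. With probability tending to $1$ as $d\to\infty$, the balanced sets and $\mathcal N$ are as in Table 5.1, and every balanced set has a point $w_T$ satisfying (4.3).*

Table 5.1. (Spurious local minimum values for large $d$)

| $m$ | balanced sets | $\mathcal N$ | $2^m$ |
|---|---|---|---|
| 5 | all of size at least 3 | 16 | 32 |
| 10 | all of size at least 4 | 848 | 1,024 |
| 20 | all of size at least 7 | 988,116 | 1,048,576 |

*Proof.* The data are generic almost surely. Let $R=\sqrt{25d/3}$. By the law of large numbers, the Gram matrix of the vectors $b_i/R$ tends to $I$ in probability.

Sets with at most one element have $q(T)=0$. Let $t=|T|\ge2$ and $e=\sum_Su_i$. Computing with orthonormal vectors, we find that in probability

$$\|e\|^2\to\frac{m(m-t)}{t+1},\qquad e^Tu_i\to0,\qquad\frac{\|r_i(x_T)\|^2}{R^2}\to1-\frac1t\qquad(i\in T).$$

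If $m(m-t)>t^2(t+1)$, then $\|e\|>t$ with probability tending to $1$. In that case (2.1) has no solution with this $T$.

If $m(m-t)<t^2(t+1)$, take $y_i=e/t+\epsilon\,r_i(x_T)/R$ with a small fixed $\epsilon>0$. These vectors sum to $e$. With probability tending to $1$, their norms are bounded away from $1$ and $y_i^Tr_i(x_T)\ge\epsilon R/4$. So (2.3) holds, and (4.3) holds because $\|A\|=\sqrt m$ is fixed.

Equality $m(m-t)=t^2(t+1)$ does not occur for the three values of $m$. Summing $\binom mt$ over the admissible $t$ gives the table. □

This does not contradict the successful runs in [13], which all start from $(x,y)=0$, $z_i=\frac12$. Theorem 4.1 concerns other starting points, and it does not cover the preconditioned solver used in those runs.

## 6. Conclusion

For sums of Euclidean norms, the stationarity conditions of [13] cannot be relaxed to cover the test problems of that paper. Without condition (b), a stationary point is guaranteed only to minimize the objective within a factor $\sqrt m+O(1)$, or $3$ in the Fermat–Weber case. For almost every Fermat–Weber problem, asymptotically at least half of all subsets of the data give distinct spurious local minimum values. The same lower bounds hold for the reformulation of [6] and for any NCP function.

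Three questions remain open. The best constant in Theorem 3.2 lies between $1$ and $22$. The least possible value of $\mathcal N$ for fixed $n$, without a leverage bound, is not determined here. Finally, Theorem 4.1 is local, so the size of the regions of attraction, and the behavior of the algorithm from the starting point of [13], require further study.
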